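# GAMMA-MINIMAX ESTIMATION OF A MULTIVARIATE NORMAL MEAN WHEN THE LOSS MATRIX IS NOT SPECIFIED

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unlike a Bayes estimator, a Γ-minimax estimator depends on the matrix of the quadratic loss. This paper studies the factor in maximum risk which is lost when one estimator of a $p$-variate normal mean, with known covariance matrix, has to serve for all loss matrices. If Γ consists of all priors on a closed convex set, the factor is at most $25p^{2/3}$. For a compact set this is achieved by least squares on a dilated copy of the set. The exponent is exact: on certain polytopes every estimator loses $p^{2/3-o(1)}$. For ellipsoids the factor is determined up to absolute constants. It is at most 2 under the moment restrictions of Chen (1991), whereas finitely many bounds on second moments can force it up to $p^{1-o(1)}$.

## § 1. Introduction

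An estimate of a mean vector is often used for purposes which were not known when it was computed. Let $X\sim N(\theta,\Sigma)$ in $\mathbf R^p$ with Σ known, and let the loss be $(\theta-a)^TR(\theta-a)$. For a single prior the choice of $R$ does not matter, because the posterior mean is optimal for every $R$. This changes when only a set Γ of priors is given. Chen [4] determined the Γ-minimax estimator under restrictions on the first two moments, and the variational inequality which characterizes it involves $R$. The present paper asks how much is lost if $R$ is left open. The loss is measured by the smallest factor κ such that one estimator is Γ-minimax within κ for all $R$ at once. The main result concerns the set of all priors on a closed convex set $\Theta\subset\mathbf R^p$. It states that, for every Σ and $p\ge3$,

$$p^{2/3}e^{-C\sqrt{\log p\,\log\log p}}\ \le\ \sup_\Theta\kappa(\Theta)\ \le\ 25\,p^{2/3}. \tag{1}$$

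Thus the exponent is determined, while the subpolynomial factor is left open.

Incompletely specified quadratic losses were considered by Brown [2] for $\Theta=\mathbf R^p$, where $X$ is minimax for every $R$. For convex sets and one given loss, see [6] for linear functionals and [10], [14] for Euclidean loss. Wavelet thresholding is nearly minimax for a scale of norms on particular function classes [8]. Closest to the present question are the plug-in problem of Bickel and Ritov [1] and the conflicts between global and local risk [3] and between bias and variance [5]. These papers treat particular parameter sets and particular families of losses. The worst case over all convex sets and all loss matrices does not seem to have been determined before.

The second section contains the general bound $\kappa\le p$ and two lower bounds for minimax risks. The upper bound in (1) is proved in the third section and extended to all squared seminorms. The lower bound is proved in the fourth section by means of two nearly orthogonal families of signals which cannot be told apart in normal noise. The fifth section returns to moment restrictions. It shows that $\kappa\le2$ for the sets in [4], but that the general bound is nearly attained by other restrictions on second moments. The last section treats ellipsoids, for which the worst order is only $\sqrt p$. It closes with examples in which the maximum likelihood estimator and all affine estimators lose a factor of order $p$.

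## § 2. Notation and Preliminary Results

Throughout, Σ is positive definite, $R$ is positive semi-definite, and $\le$ between symmetric matrices is the Loewner order. Further, $|\cdot|$ is the Euclidean norm, $Z,Z'$ are independent standard normal vectors, and $C$ denotes absolute constants. Total variation distance is denoted by TV. The inequality

$$\mathrm{TV}\big(N(\theta,I),N(\theta',I)\big)\le|\theta-\theta'|/\sqrt{2\pi} \tag{2}$$

is used repeatedly.

For a non-empty set Γ of priors and a measurable estimator δ put

$$r_R(\Gamma,\delta)=\sup_{\pi\in\Gamma}\int E_\theta(\delta-\theta)^TR(\delta-\theta)\,\pi(d\theta),\qquad v(R)=\inf_\delta r_R(\Gamma,\delta).$$

Define

$$\kappa(\Gamma,\delta)=\inf\{\kappa\ge1\mid r_R(\Gamma,\delta)\le\kappa\,v(R)\text{ for all }R\},\qquad \kappa(\Gamma)=\inf_\delta\kappa(\Gamma,\delta).$$

If Γ consists of all priors on Θ, then $v(R)$ is the minimax risk on Θ, and Θ is written in place of Γ. A non-singular affine change of coordinates leaves κ unchanged. Hence it suffices to prove upper bounds for $\Sigma=I$, and an example for one Σ yields an example for every Σ.

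**Lemma 1.** *The function $v$ is subadditive and continuous. In particular κ does not change if only positive definite matrices $R$ are admitted. If no hyperplane carries all priors in Γ, then $\kappa(\Gamma)\le p$.*

*Proof* Given estimators $\delta_1,\delta_2$, let $\delta(x)$ be the shortest minimizer of

$$a\mapsto\sum_{i=1}^2(\delta_i(x)-a)^TR_i(\delta_i(x)-a).$$

This function equals its minimum plus $(\delta(x)-a)^T(R_1+R_2)(\delta(x)-a)$. Taking $a=\theta$ gives $v(R_1+R_2)\le v(R_1)+v(R_2)$. Moreover $v$ is monotone and homogeneous, and $v(R)\le\operatorname{tr}(R\Sigma)$. Continuity follows.

The last assertion follows by the determinant argument of John's ellipsoid theorem. For $u\ne0$ there is a mixture of two priors in Γ under which $u^T\theta$ is not constant. The posterior is equivalent to this mixture, so the posterior variance of $u^T\theta$ is positive. Hence $v(R)>0$ for $R\neq0$, and $\{R\mid v(R)\le1\}$ is compact.

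Let $R_0$ maximize the determinant on this set. The set contains $(R_0+\varepsilon R)/(1+\varepsilon v(R))$ for $\varepsilon>0$. Differentiating the determinant at $\varepsilon=0$ gives $\operatorname{tr}(R_0^{-1}R)\le p\,v(R)$, and therefore $R\le p\,v(R)R_0$. Thus $r_{R_0}(\Gamma,\delta)\le1+\eta$ implies $\kappa(\Gamma,\delta)\le(1+\eta)p$. ∎

In the next two lemmas $\Sigma=I$ and Θ is compact and convex. For a seminorm $N$, the minimax risk on Θ under the loss $N(\theta-a)^2$ is denoted by $v(N)$.

**Lemma 2.** *If $d\in\Theta-\Theta$ and $|d|\le1/2$, then $N(d)^2\le5v(N)$.*

*Proof* Write $d=\theta-\theta'$. Every estimator satisfies $N(\delta-\theta)^2+N(\delta-\theta')^2\ge N(d)^2/2$. Integrate this against the minimum of the two densities, whose mass is at least $4/5$ by (2). ∎

The following lemma rests on the fact that a Poincaré inequality limits what can be learned about a random vector in normal noise (see Klartag and Ordentlich [12]).

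**Lemma 3.** *Let $F:\mathbf R^p\to\Theta$ be $(1/\lambda)$-Lipschitz, and put $U=F(Z)$. Then*

$$\operatorname{tr}(R\operatorname{Cov}U)\le(1+\lambda^{-2})\,v(R), \tag{3}$$

*and for every seminorm $N$*

$$\big(EN(U-EU)^2\big)^{1/2}\le\Big(2+\frac{C\log(2p)}{\lambda}\Big)\,v(N)^{1/2}. \tag{4}$$

*Proof* (i) Let δ have maximum risk $r<\infty$ for the matrix $R$. Put $f=R^{1/2}\delta$ and $h(\theta)=Ef(\theta+Z)$. The function $h$ is smooth, with $\nabla h_i(\theta)=E[f_i(\theta+Z)Z]$. Bessel's inequality gives $|\nabla h_i(\theta)|^2\le\operatorname{Var}_\theta f_i$. By the Gaussian Poincaré inequality,

$$\operatorname{Var}h_i(U)\le\lambda^{-2}E|\nabla h_i(U)|^2 .$$

Let $B^2$ and $S^2$ be the squared bias and the total variance of $f$ as an estimator of $R^{1/2}\theta$, averaged over the law of $U$. Splitting $R^{1/2}U$ into $R^{1/2}U-h(U)$ and $h(U)$ yields

$$\operatorname{tr}(R\operatorname{Cov}U)\le(B+S/\lambda)^2\le(1+\lambda^{-2})(B^2+S^2)\le(1+\lambda^{-2})r.$$

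(ii) Work modulo the null space of $N$, and write $\|Y\|=(EN(Y)^2)^{1/2}$. Two inequalities are needed for maps $H$ into a normed space of dimension at most $p$. If $H$ is Lipschitz, then by [16], Theorem 2.2,

$$\|H(Z)-EH(Z)\|\le\tfrac\pi2\,\|DH(Z)Z'\|.$$

If $H(Z)$ is square integrable, then by [17], Theorem 2.5, and John's theorem,

$$\Big\|\sum_iZ_i\,E[Z_iH(Z)]\Big\|\le C\log(2p)\,\|H(Z)\|.$$

Let δ have maximum risk $r$ for the loss $N^2$, and put $h(\theta)=E\delta(\theta+Z)$. Then $\|U-h(U)\|\le\sqrt r$. The second inequality, applied to $H(z)=\delta(\theta+z)-\theta$, gives $\|Dh(\theta)Z'\|\le C\log(2p)\sqrt r$ on Θ.

Given $Z$, the normal vector $DF(Z)Z'$ has covariance matrix at most $\lambda^{-2}I$. The first inequality for $H=h\circ F$ and Jensen's inequality therefore give

$$\|h(U)-Eh(U)\|\le C\lambda^{-1}\log(2p)\sqrt r.$$

Now (4) follows from the triangle inequality. ∎

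## § 3. One Estimator for All Losses on a Convex Parameter Set

Least squares on Θ can have a bias which is far too large for a single linear functional (see Example 2). Dilating Θ reduces the bias, and Lemma 3 bounds the variance which is added.

Let Θ be compact and convex. Let $P$ be the projection onto Θ in the metric defined by $\Sigma^{-1}$, and put $\lambda=1+p^{1/3}$. By Brouwer's theorem there is a point $c\in\Theta$ with

$$c=EP(c+\Sigma^{1/2}Z/\lambda).$$

Define

$$\delta^*(x)=c+\lambda\Big[P\Big(c+\frac{x-c}{\lambda}\Big)-c\Big]. \tag{5}$$

This is the least squares estimator on the set $c+\lambda(\Theta-c)$, and it is unbiased at $c$.

**Theorem 1.** *If Θ is compact and convex, then $\kappa(\Theta,\delta^*)\le25p^{2/3}$, and*

$$\sup_{\theta\in\Theta}E_\theta N(\delta^*-\theta)^2\le Cp^{2/3}v(N)\quad\text{for every seminorm }N.$$

*If Θ is closed, convex and unbounded, a limit of such estimators satisfies the same bounds.*

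*Proof* Assume $\Sigma=I$ and $c=0$, so that $\delta^*$ is the projection onto $\lambda\Theta$. Put $\rho(x)=x-\delta^*(x)$. As for every projection onto a closed convex set,

$$|\rho(x)-\rho(y)|^2\le(\rho(x)-\rho(y))^T(x-y).$$

Fix $\theta\in\Theta$ and let $b=\theta-E_\theta\delta^*=E\rho(\theta+Z)$. The choice of the centre gives $E\rho(Z)=0$. Hence

$$|b|^2\le E|\rho(\theta+Z)-\rho(Z)|^2\le b^T\theta. \tag{6}$$

Write $\rho=\rho(\theta+Z)$. The projection of $\theta+Z$ is $\theta+Z-\rho$, and $\lambda\theta$ belongs to $\lambda\Theta$. Therefore $\rho^T(\lambda\theta-\theta-Z+\rho)\le0$, that is,

$$(\lambda-1)\rho^T\theta\le\rho^TZ-|\rho|^2\le|Z|^2/4.$$

Taking expectations and using (6) yields

$$|b|^2\le\frac{p}{4(\lambda-1)}\le\frac{\lambda^2}{4}.$$

Put $U=P((\theta+Z)/\lambda)$, so that $\delta^*(\theta+Z)=\lambda U$. Since $0\in\Theta$, the vector $b/\lambda=\theta/\lambda-EU$ lies in $\Theta-\Theta$. Its length is at most $1/2$, so Lemma 2 gives

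$$N(b)^2\le5\lambda^2v(N)\quad\text{for every seminorm }N. \tag{7}$$

Moreover $U$ is a $(1/\lambda)$-Lipschitz function of $Z$ with values in Θ. By (3) and (7),

$$E_\theta(\delta^*-\theta)^TR(\delta^*-\theta)=b^TRb+\lambda^2\operatorname{tr}(R\operatorname{Cov}U)\le(6\lambda^2+1)v(R)\le25p^{2/3}v(R).$$

The assertion for seminorms follows from (4) and (7), because $\log(2p)\le C\lambda$.

If Θ is unbounded, let $\delta_k^*$ belong to $\Theta\cap\{|\theta|\le k\}$. These maps are 1-Lipschitz, and their Euclidean risks at a fixed point of Θ are bounded. A subsequence therefore converges locally uniformly. The minimax risk of a subset does not exceed that of Θ, so Fatou's lemma completes the proof. ∎

## § 4. The Exponent 2/3 Cannot Be Lowered

The lower bound comes from a problem in which the sum of two signals is observed and the first signal is wanted. Each of the relevant linear functionals is easy to estimate. An estimator which is good for all of them would, however, reveal which of the two signals is present.

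Let $2n\le p$ and $L>0$, and let $A_0,A_1\subset\mathbf R^n$ be finite sets with

$$|a|=|b|=L,\qquad|a^Tb|\le L\qquad(a\in A_0,\ b\in A_1). \tag{8}$$

Denote the first two blocks of $n$ coordinates of θ by $x,y$, and those of $X$ by $X_1,X_2$. For some $s>0$ put

$$\Theta=\operatorname{conv}\{\pm(a,a,0),\ \pm(b,0,0)\mid a\in A_0,\ b\in A_1\},\qquad\Sigma=\operatorname{diag}(I_n,\ s^2I_n,\ I_{p-2n}). \tag{9}$$

On Θ one has $|a^T(x-y)|\le L$, $|b^Ty|\le L$ and $|y|\le L$. Hence $a^Ty$ is estimated by $a^TX_1$ with risk at most $2L^2$. Both $b^Ty$ and, under Euclidean loss, $y$ are estimated by 0 with risk at most $L^2$.

Consequently, if $\kappa=\kappa(\Theta,\delta)<\infty$ and $f$ is the second block of $\delta(X)$, then for all $\theta\in\Theta$, $a\in A_0$ and $b\in A_1$,

$$E_\theta\big(a^T(f-y)\big)^2\le2\kappa L^2,\qquad E_\theta\big(b^T(f-y)\big)^2\le\kappa L^2,\qquad E_\theta|f-y|^2\le\kappa L^2. \tag{10}$$

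**Lemma 4.** *Let $\mu_0,\mu_1$ be probability measures on $A_0,A_1$ with*

$$\mathrm{TV}\big(\mu_0*N(0,I/2),\ \mu_1*N(0,I/2)\big)\le1/4. \tag{11}$$

*Then the problem (9) with $s=2L$ satisfies $\kappa(\Theta)\ge L^2/64$.*

*Proof* Under $P_0$ let $\theta=(a,a,0)$ with $a\sim\mu_0$. Under $P_1$ let $\theta=(b,0,0)$ with $b\sim\mu_1$. Adjoin an auxiliary observation $W=x+Z'$, where $Z'$ is independent of $(\theta,X)$.

By (2), replacing $X_2$ by pure noise changes the law of $(X,W)$ under $P_0$ by at most $1/4$ in total variation. Under $P_\alpha$ the vector $(X_1+W)/2$ has the law $\mu_\alpha*N(0,I/2)$, and $X_1-W$ is pure noise independent of it. Thus the two laws of $(X,W)$ have total variation distance at most $1/2$.

Now consider the statistic $T=W^Tf=x^Tf+Z'^Tf$. By (10),

$$E_0(T-L^2)^2=E_0\big(a^T(f-a)\big)^2+E_0|f|^2\le2\kappa L^2+(\sqrt\kappa+1)^2L^2\le6\kappa L^2,$$

$$E_1T^2=E_1(b^Tf)^2+E_1|f|^2\le2\kappa L^2.$$

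Chebyshev's inequality gives

$$\tfrac12\le P_0(T\le L^2/2)+P_1(T>L^2/2)\le32\kappa/L^2 .$$

∎

It remains to satisfy (8) and (11) with $n$ not much larger than $L^3$. The supports of the signals are built recursively from graphs of polynomials over a finite field. The small intersections of such graphs are familiar from Nisan and Wigderson [15]. The comparison of the two mixtures uses the second moment method (see [9]) and moment matching (see [13]).

**Lemma 5.** *Let $h\ge1$ be an integer, let $t=2h+4$, and let $q\ge4h+4$ be a prime power. Then (8) and (11) can be satisfied with*

$$L=(q/t)^h,\qquad2n\le q^{3h+1}.$$

*Proof* (i) *Construction.* Put

$$m=\lceil2q^{h+1/2}t^{-2h}\rceil,\qquad\gamma^2=\frac{L^2}{mq^h}.$$

Then $m\le\frac12q^{h+1/2}$ and $2\gamma^2\le q^{-1/2}$.

For $\alpha\in\{0,1\}$ and $0\le i\le h$, a law $\nu_i^\alpha$ on $\mathbf R^{q^{2i}}$ is defined as follows. The law $\nu_0^\alpha$ is uniform on $\{-\gamma,\gamma\}$. At level $i+1$ the coordinates are divided into $q^2$ cells of size $q^{2i}$, indexed by $\mathbf F_q\times\mathbf F_q$. Choose a random polynomial

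$$Q(k)=\alpha k^t+c_{t-1}k^{t-1}+\dots+c_0$$

with independent uniform coefficients $c_j\in\mathbf F_q$. Fill the $q$ cells $(k,Q(k))$, $k\in\mathbf F_q$, with independent vectors of law $\nu_i^\alpha$, and fill all other cells with zeros.

A vector of law $\nu_h^\alpha$ has exactly $q^h$ non-zero entries, all equal to $\pm\gamma$. Two polynomials with different α agree in at most $t$ points. By induction, the supports of two vectors with different α share at most $t^h$ coordinates.

Let $\mu_\alpha$ be the product of $m$ copies of $\nu_h^\alpha$, and let $A_\alpha$ be its support. Then $2n=2mq^{2h}\le q^{3h+1}$, and

$$|a|^2=|b|^2=m\gamma^2q^h=L^2,\qquad|a^Tb|\le m\gamma^2t^h=L.$$

This proves (8).

(ii) *Expansion of the likelihood ratios.* Let $1+u_i^\alpha$ be the density of $\nu_i^\alpha*N(0,I/2)$ with respect to $N(0,I/2)$. Norms and means below refer to the latter measure. In particular $u_i^\alpha$ has mean zero. Let $z_{k,l}$ denote the coordinates in the cell $(k,l)$. Then

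$$1+u_{i+1}^\alpha=E_Q\prod_{k\in\mathbf F_q}\big(1+u_i^\alpha(z_{k,Q(k)})\big)=\sum_{S\subset\mathbf F_q}U_S^\alpha,\qquad U_S^\alpha=E_Q\prod_{k\in S}u_i^\alpha(z_{k,Q(k)}).$$

Terms belonging to different sets $S$ are orthogonal, whatever their values of α.

If $S$ has $j$ elements, the restriction of $Q$ to $S$ is uniformly distributed on $q^{\min(j,t)}$ functions. Different restrictions give orthogonal products. Therefore

$$\|U_S^\alpha\|^2=\|u_i^\alpha\|^{2j}\,q^{-\min(j,t)}. \tag{12}$$

By induction $\omega_i=\|u_i^\alpha\|^2$ does not depend on α.

Suppose that $\omega_i\le1/q$. By (12),

$$\sum_{|S|>t}\|U_S^\alpha\|^2\le q^{-t}\sum_{j>t}\frac{(q\omega_i)^j}{j!}\le q^{-t}(q\omega_i)^{t+1}\le\omega_i^{\,t}, \tag{13}$$

and hence

$$\omega_{i+1}\le e^{\omega_i}-1+\omega_i^{\,t}\le\omega_i+2\omega_i^2\le\omega_ie^{2/q}.$$

Now $\omega_0=\cosh(2\gamma^2)-1\le0.55/q$ and $0.55\,e^{2h/q}\le0.55\sqrt e<1$. It follows that $\omega_i\le1/q$ for all $i\le h$.

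(iii) *Comparison.* Put $d_i=\|u_i^0-u_i^1\|$, so that $d_0=0$. If $S$ has $j\le t$ elements, the values of $Q$ on $S$ are independent and uniform for both α. Hence

$$U_S^\alpha=\prod_{k\in S}\Big(\frac1q\sum_{l\in\mathbf F_q}u_i^\alpha(z_{k,l})\Big).$$

The factors are independent and have norm $(\omega_i/q)^{1/2}$. Replacing them one at a time gives

$$\|U_S^0-U_S^1\|\le j\,d_i\,\omega_i^{(j-1)/2}q^{-j/2}.$$

For the sets with more than $t$ elements use (13). By orthogonality,

$$d_{i+1}^2\le d_i^2\sum_{j\ge1}\frac{j^2\omega_i^{\,j-1}}{j!}+4q^{-t}=d_i^2(1+\omega_i)e^{\omega_i}+4q^{-t}\le e^{2/q}d_i^2+4q^{-t}.$$

Thus $d_h^2\le4h\sqrt e\,q^{-t}\le2q^{1-t}$. The distance in (11) is at most

$$\tfrac12\,m\,d_h\le\tfrac{\sqrt2}{4}\,q^{h+1-t/2}=\frac{\sqrt2}{4q}<\frac14 .$$

∎

**Theorem 2.** *For every $p\ge3$ and every Σ there is a centrally symmetric polytope $\Theta\subset\mathbf R^p$ with*

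$$\kappa(\Theta)\ge p^{2/3}\exp\big(-C\sqrt{\log p\,\log\log p}\,\big).$$

*Proof* Since $\kappa\ge1$, only large $p$ need to be considered. Let $h=\lfloor(\log p/\log\log p)^{1/2}\rfloor$, and let $q$ be the largest power of 2 not exceeding $p^{1/(3h+1)}$. For large $p$ one has $q\ge4h+4$. Lemmas 4 and 5 give a polytope with

$$\kappa(\Theta)\ge\frac1{64}\Big(\frac q{2h+4}\Big)^{2h}\ge\frac1{64}\,(4h+8)^{-2h}\,p^{\frac23-\frac2{9h+3}}.$$

Both $h\log(4h+8)$ and $h^{-1}\log p$ are $O(\sqrt{\log p\log\log p})$. A linear change of coordinates produces the prescribed Σ. ∎

Theorems 1 and 2 together prove (1).

## § 5. Restrictions on the Second Moments

Let $m(\pi)$ be the mean vector of a prior and let $M(\pi)=\int\theta\theta^T\pi(d\theta)$. The sets considered in [4] are

$$\Gamma=\{\pi\mid m(\pi)\in V,\ M(\pi)\le M\}\neq\varnothing, \tag{14}$$

where $V$ is closed and convex and $M$ is positive definite. The possible means form the compact convex set $V_M=\{m\in V\mid m^TM^{-1}m\le1\}$. For $m\in V_M$ the prior $N(m,M-mm^T)$ lies in Γ, and its affine Bayes estimator is denoted by $\delta_m$. The following theorem shows that for these sets the dependence on $R$ costs little.

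**Theorem 3.** *Let Γ be given by (14), and let $m_0$ minimize $m^TM^{-1}m$ on $V_M$. Then $\kappa(\Gamma,\delta_{m_0})\le2$.*

*Proof* Choose coordinates in which $M=I$, and put $S=I-m_0m_0^T$. For $\pi\in\Gamma$ let $d=m(\pi)-m_0$. Minimality gives $d^Tm_0\ge0$, and hence $|d|^2\le1-|m_0|^2$. It is shown first that

$$\int(\theta-m_0)(\theta-m_0)^T\pi(d\theta)\le S-dm_0^T-m_0d^T\le2S. \tag{15}$$

The first inequality follows from $M(\pi)\le I$. The second is trivial for $m_0=0$. Otherwise write $u=\tau m_0/|m_0|+u'$ with $u'\perp m_0$. Then

$$u^T(S+dm_0^T+m_0d^T)u\ge\tau^2(1-|m_0|^2)+|u'|^2-2|\tau|\,|d|\,|u'|\ge0.$$

Now $\delta_{m_0}(x)=m_0+A(x-m_0)$ with $A=S(S+\Sigma)^{-1}$. By (15), its mean squared error matrix under π is at most

$$2\big[(I-A)S(I-A)^T+A\Sigma A^T\big].$$

The matrix in brackets is the posterior covariance matrix for the prior $N(m_0,S)\in\Gamma$. The trace of its product with $R$ is a Bayes risk, and so is at most $v(R)$. ∎

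Next consider sets of the form

$$\Gamma=\{\pi\mid\operatorname{tr}(Q_iM(\pi))\le1,\ 1\le i\le k\}, \tag{16}$$

where the $Q_i$ are positive semi-definite and their sum is positive definite. For each positive definite $R$ a linear estimator is again Γ-minimax. Indeed, the Bayes risk of $x\mapsto Ax$ is convex and coercive in $A$ and affine in $M(\pi)$. Hence there is a saddle point $(A,M)$, and $Ax$ is Bayes for $N(0,M)\in\Gamma$. Nevertheless these sets nearly attain the bound of Lemma 1.

The proof needs some further notation. Fix an integer $w\ge3$, and let $C_w$ denote constants which depend only on $w$. Let $q$ be a large prime and let $G$ be the additive group of functions $\mathbf F_q\to\mathbf F_q$. The number of non-zero values of $g\in G$ is denoted by $\operatorname{wt}(g)$.

For $\alpha\in\{0,1\}$ let $B_\alpha\subset G$ consist of the functions $s\mapsto\alpha s^{q-w}+Q(s)$ with $\deg Q<q-w$. Then $\operatorname{wt}(j-k)\ge w$ for $j\in B_0$ and $k\in B_1$.

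Let $J_\alpha$ be uniform on $B_\alpha$. Independently choose a uniform $w$-element set $S\subset\mathbf F_q$, and let $e\in G$ have independent uniform values on $S$ and vanish elsewhere. Any $q-w$ values of $J_\alpha$ are independent and uniform. Hence $J_\alpha+e$ is uniform on $G$ for both α.

**Lemma 6.** *For all sufficiently large primes $q$ there are $\beta>0$, $0<\varepsilon\le C_wq^{1-w/2}$, $n\le C_wq^{w+1}\log q$, and vectors $u_g,z_g\in\mathbf R^n$, $g\in G$, of squared length at most $2\beta$, with the following properties.*

(a) *$u_j^Tz_{j+e}\ge1/2$ for every $j\in G$ and every value of $e$.*

(b) *$E(u_k^Tz_{j+e})^2\le\varepsilon^2$ whenever $\operatorname{wt}(j-k)\ge w$.*

(c) *The functions $\bar u_\alpha(g)=E[u_{J_\alpha}\mid J_\alpha+e=g]$ satisfy $E|\bar u_0(g)-\bar u_1(g)|^2\le\varepsilon^2/(2\beta)$ for uniform $g$.*

*Proof* (i) *Construction in a space of large dimension.* For integers $d\ge0$ put

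$$\varphi(d)=q^{1-d/w}\prod_{i=1}^{w^2}\frac{2^{w-d}-2^{-i}}{1-2^{-i}}.$$

Then $\varphi(d)\ge1$ for $d\le w$, $\varphi(d)=0$ for $w<d\le w+w^2$, and $|\varphi(d)|\le q^{-w}$ for larger $d$. Expanding the product gives

$$\varphi(d)=\sum_{l=0}^{w^2}c_l\rho_l^{\,d},\qquad\rho_l=2^{-l}q^{-1/w},\qquad\beta:=\sum_l|c_l|\le C_wq.$$

In particular $|\varphi|\le\beta$.

Choose $l$ with probability $|c_l|/\beta$. Given $l$, let $\xi\in G$ have independent values, each set to 0 with probability $\rho_l$ and otherwise drawn uniformly from $\mathbf F_q$. The characters $\chi_\xi(g)=\exp\big(2\pi\mathrm i\sum_s\xi(s)g(s)/q\big)$ satisfy

$$E[\chi_\xi(g)\mid l]=\rho_l^{\operatorname{wt}(g)}.$$

Regard

$$z_g=\sqrt\beta\,\chi_\xi(g),\qquad u_g=\sqrt\beta\,\operatorname{sign}(c_l)\,\chi_\xi(g)$$

as functions of $(l,\xi)$, in the real Hilbert space with inner product $\langle u,z\rangle=\operatorname{Re}E\,\overline u z$. Their squared lengths equal β, and

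$$\langle u_j,z_g\rangle=\varphi(\operatorname{wt}(g-j)).$$

Since $\operatorname{wt}(e)\le w$, it follows that $\langle u_j,z_{j+e}\rangle\ge1$.

(ii) *Cross terms.* Let $D$ be the support of $j-k$, where $|D|\ge w$. Then

$$\operatorname{wt}(j-k+e)=|D|+w-|D\cap S|-\zeta,$$

where ζ counts the zeros of $j-k+e$ on $S$. The variable ζ is binomial with parameters $w$ and $1/q$, and it is independent of $S$.

The weight can be at most $w$ only if $|D|\le2w$ and $|D\cap S|+\zeta\ge w$. For such $D$ and $0\le i\le w$,

$$P(|D\cap S|\ge i)\le C_wq^{-i},\qquad P(\zeta\ge w-i)\le C_wq^{i-w}.$$

So the weight is at most $w$ with probability at most $C_wq^{-w}$. This yields

$$E\langle u_k,z_{j+e}\rangle^2\le C_w\beta^2q^{-w}+q^{-2w}\le C_wq^{2-w}. \tag{17}$$

(iii) *Conditional means.* Let $B_0^\perp$ be the set of $\psi\in G$ with $\chi_\psi=1$ on $B_0$. It has $q^w$ elements. Each non-zero $\psi\in B_0^\perp$ has fewer than $w$ zeros, because any $q-w$ values of $J_0$ are independent and uniform.

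Let $\nu(\xi)$ be the number of zeros of ξ. For fixed ξ,

$$\hat e(\xi):=E\chi_\xi(-e)=P(\xi\text{ vanishes on }S)\le(\nu(\xi)/q)^w.$$

Fix $k_0\in B_1$. From $|G|\,P(J_\alpha=j)=\sum_{\psi\in B_0^\perp}\chi_\psi(j-\alpha k_0)$ it follows that

$$E[\chi_\xi(J_\alpha)\mid J_\alpha+e=g]=\sum_{\psi\in B_0^\perp}\chi_\psi(-\alpha k_0)\,\hat e(\xi+\psi)\,\chi_{\xi+\psi}(g).$$

The term $\psi=0$ does not depend on α. For $\psi\ne0$ and random ξ, the variable $\nu(\xi+\psi)$ is stochastically at most $w$ plus a binomial variable with parameters $q$ and $1/q$. Its moment of order $2w$ is therefore at most $C_w$. Orthogonality of the characters gives

$$E|\bar u_0(g)-\bar u_1(g)|^2\le4\beta\sum_{\psi\ne0}E\Big(\frac{\nu(\xi+\psi)}q\Big)^{2w}\le C_w\beta q^{-w}. \tag{18}$$

(iv) *Reduction of the dimension.* The Johnson–Lindenstrauss lemma [11] states that, for $K\ge2$ vectors in a Hilbert space and $0<\tau<1$, there is a linear map into $\mathbf R^n$ with $n\le C\tau^{-2}\log K$ which multiplies their squared lengths by factors in $[1-\tau,1+\tau]$.

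Apply it with $\tau=q^{-w/2}$ to the vectors $u_g$, $z_g$, $u_j\pm z_g$ and $\bar u_0(g)-\bar u_1(g)$. There are at most $5q^{2q}$ of them. By polarization each $\langle u_j,z_g\rangle$ changes by at most $\tau\beta\le C_wq^{1-w/2}$, which is below $1/2$ for large $q$. Now (a), (b) and (c) follow from (i), (17) and (18). ∎

**Theorem 4.** *For every $\eta>0$ there is a constant $c_\eta>0$ such that, for every $p$ and every Σ, some set Γ of the form (16) satisfies*

$$c_\eta\,p^{1-\eta}\le\kappa(\Gamma)\le p.$$

*Proof* The upper bound follows from Lemma 1. For the lower bound only large $p$ need to be considered. Choose $w\ge3$ with $(w-2)/(w+2)\ge1-\eta$, and choose a prime $q$ between $\frac12p^{1/(w+2)}$ and $p^{1/(w+2)}$. Then Lemma 6 applies, and $2n\le p$.

Use the blocks $x,y$ and $X_1,X_2$ of § 4. Put $\Sigma=\operatorname{diag}(\sigma^2I_n,\ \sigma^{-2}I_n,\ I_{p-2n})$, where $\sigma>0$ is so small that

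$$2\beta\sigma^2\le\varepsilon^2,\qquad4\beta^2(e^{2\beta\sigma^2}-1)\le\varepsilon^2.$$

Let Γ be defined by the restrictions

$$E\big(u_j^T(x-y)\big)^2\le\varepsilon^2\ \ (j\in B_0),\qquad E(u_k^Ty)^2\le\varepsilon^2\ \ (k\in B_1),\qquad E|y|^2\le2\beta,\qquad E|\theta|^2\le4\beta.$$

By (b), Γ contains the law of $(z_{j+e},z_{j+e},0)$ for each $j\in B_0$ and the law of $(z_{k+e},0,0)$ for each $k\in B_1$.

On Γ the estimator $u_j^TX_1$ of $u_j^Ty$, $j\in B_0$, has risk at most $2\varepsilon^2$. The estimator 0 has risk at most $\varepsilon^2$ for $u_k^Ty$, $k\in B_1$, and Euclidean risk at most $2\beta$ for $y$.

Let $\kappa=\kappa(\Gamma,\delta)<\infty$, and let $f$ be the second block of $\delta(X)$. Under $P_\alpha$ choose the prior with index $J_\alpha$, and put $g=J_\alpha+e$. Given $g$, the observation is independent of $J_\alpha$. The three risk bounds and (a) therefore give

$$E_0\,\bar u_0(g)^Tf\ge\tfrac12-\varepsilon\sqrt{2\kappa},\qquad E_1\,\bar u_1(g)^Tf\le\varepsilon\sqrt\kappa,\qquad E_1|f|^2\le2\beta\kappa.$$

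The laws of $(g,X)$ under $P_0$ and $P_1$ differ only by the shift $z_g$ of $X_2$. So the $\chi^2$-divergence of the first from the second is at most $e^{2\beta\sigma^2}-1$. The Schwarz inequality and (c) yield

$$E_0\,\bar u_0^Tf-E_1\,\bar u_0^Tf\le\big(4\beta^2\kappa\,(e^{2\beta\sigma^2}-1)\big)^{1/2}\le\varepsilon\sqrt\kappa,\qquad E_1(\bar u_0-\bar u_1)^Tf\le\varepsilon\sqrt\kappa.$$

Altogether $\frac12\le(3+\sqrt2)\,\varepsilon\sqrt\kappa$. Hence

$$\kappa\ge\frac1{80\varepsilon^2}\ge\frac{q^{w-2}}{C_w}\ge c_\eta\,p^{1-\eta}.$$

A linear change of coordinates produces the prescribed Σ and preserves the form (16). ∎

## § 6. Special Parameter Sets and Special Estimators

For an ellipsoid the factor κ can be read off from the semi-axes. After a change of coordinates it may be assumed that $\Sigma=I$ and

$$\Theta=\Big\{\theta\ \Big|\ \sum_{i=1}^p\theta_i^2/a_i^2\le1\Big\},\qquad a_i>0.$$

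Put

$$S(k)=\sum_{i:\,a_i^2>k}a_i^{-2},\qquad K=\min\{k\ge1\mid S(k)\le k\}.$$

The minimum exists because $S$ is non-increasing and right-continuous. The lower bound in the next theorem is a bias-variance argument of the kind used in [5].

**Theorem 5.** *The ellipsoid Θ satisfies $K/6\le\kappa(\Theta)\le25K$.*

*Proof* (i) Let $H=\{i\mid a_i^2>K\}$. Estimate $\theta_i$ by $X_i$ for $i\in H$, and by 0 otherwise. The bias $b$ lies in Θ and satisfies $|b|^2\le K$. Lemma 2, applied to $b/(2\sqrt K)$, gives $b^TRb\le20K\,v(R)$.

Let $U_i=K^{-1/2}\sin Z_i$ for $i\in H$, and $U_i=0$ otherwise. Then $U\in\Theta$ because $S(K)\le K$. Moreover $U$ is a 1-Lipschitz function of $Z$, and its coordinates in $H$ are independent with variance greater than $2/(5K)$. By (3) the variance term $\sum_{i\in H}R_{ii}$ of the risk is at most $5K\,v(R)$.

(ii) Let $\kappa=\kappa(\Theta,\delta)<\infty$ and $k=6\kappa$. Assume that $S=S(k)>k$. Put $t_i^2=k/(Sa_i^2)$ if $a_i^2>k$, and $t_i=0$ otherwise. Then

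$$\sum t_i^2=k,\qquad\sum t_i^2/a_i^2\le1,\qquad\sum t_i^4\le1,\qquad\sum a_i^2t_i^4\le k.$$

Let $\theta_i=\pm t_i$ with independent uniform signs. Since $v(\theta\theta^T)\le|\theta|^2=k$,

$$E\,\theta^T\delta\ge k-\sqrt{\kappa k}.$$

On the other hand $E\,\theta^T\delta=\sum_iE\,\delta_i(Z)g_i(Z)$, where $g_i(z)$ is the prior mean of $\theta_i\exp(\theta^Tz-k/2)$. Here

$$Eg_i(Z)^2=t_i^2\sinh(t_i^2)\prod_{j\ne i}\cosh(t_j^2)\le\sqrt e\,t_i^4.$$

For $R=\operatorname{diag}(a_i^{-2})$ one has $v(R)\le1$. The risk at the origin therefore satisfies $\sum_iE\delta_i(Z)^2/a_i^2\le\kappa$. The Schwarz inequality gives $E\,\theta^T\delta\le e^{1/4}\sqrt{\kappa k}$.

Thus $k\le(1+e^{1/4})^2\kappa<6\kappa$, a contradiction. Hence $S(k)\le k$, and $K\le6\kappa$. ∎

The first example evaluates Theorem 5. The other two show that the bound of Theorem 1 is reached neither by maximum likelihood nor by affine estimators.

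**Example 1.** Since $S(k)\le p/k$, every ellipsoid has $K\le\sqrt p$. Equality holds for the ball of radius $p^{1/4}$. So the worst order for ellipsoids is $\sqrt p$.

Now let $a_i^2=n\,i^{-2s}$ with $s>0$ fixed and $p\ge n^{1/(2s)}$. This is a Sobolev ellipsoid of smoothness $s$ observed with noise variance $1/n$. Here $K$ is of order $n^{1/(4s+1)}$. Hence no estimator attains the minimax rate for all quadratic losses, and the best possible factor is of exact order $n^{1/(4s+1)}$.

**Example 2.** Let $\Theta=[-1,1]^p$ and $\Sigma=I$. Put $\theta=(1,\dots,1)^T$ and $R=\theta\theta^T/p$, so that $v(R)\le1$. At θ each coordinate of the maximum likelihood estimator $P(X)$ has the bias

$$-E\min\{\max(Z_1,0),2\}<-0.38.$$

Therefore $\kappa(\Theta,P)\ge p/7$.

**Example 3.** Let $p\ge2$, and let $n$ be the power of 2 with $p/4<n\le p/2$. As in [7], let $A_0$ consist of the coordinate vectors multiplied by $L=\sqrt n$, and let $A_1$ consist of the rows of a Hadamard matrix of order $n$. Then (8) holds. Consider the problem (9) with $s=L^2$.

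Let δ be affine with $\kappa=\kappa(\Theta,\delta)<\infty$, and let $F_1,F_2$ be the coefficient matrices of $X_1,X_2$ in its second block. The last inequality of (10) at $\theta=0$ shows that the operator norm of $F_2$ is at most $\sqrt\kappa/L$. The other two, used at opposite points of Θ, give

$$|a^T(F_1+F_2)a-L^2|\le\sqrt{2\kappa}\,L\quad(a\in A_0),\qquad|b^TF_1b|\le\sqrt\kappa\,L\quad(b\in A_1).$$

The averages of $a^TF_1a$ over $A_0$ and of $b^TF_1b$ over $A_1$ both equal $\operatorname{tr}F_1$. Hence $L^2\le(2+\sqrt2)\sqrt\kappa\,L$. Thus every affine estimator has $\kappa(\Theta,\delta)\ge p/48$, whereas the estimator (5) loses at most $25p^{2/3}$.
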